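# Individual Inference in Mixture of Regression: Locally Minimax Regret and a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the mixture of linear regression model, each of $n$ individuals has a coefficient vector drawn from an unknown distribution $G^*$ and contributes one noisy linear measurement of it. We determine how closely empirical Bayes estimates of these vectors can approach the oracle posterior means. The dimension $p\ge2$ is fixed, the noise is Gaussian with known level $\sigma$, and the covariates have a density bounded below on a convex body (an intercept is allowed). For $G^*$ supported on a ball, we find an explicit functional of $G^*$ that equals the local minimax regret up to factors polynomial in $\log n$ and the radius. The nonparametric maximum likelihood estimator (NPMLE) over a ball attains it up to the same factors. Over $s$-subgaussian distributions with bounded mean, the minimax regret is $n^{-\gamma}$ up to logarithmic factors. Here $\gamma=1$ if $\lambda:=s\max\|x\|/\sigma\le1$, and $\gamma=\frac12+\frac{\lambda^2}{1+\lambda^4}$ otherwise. Thus the nearly parametric regret familiar from normal means can be out of reach for every estimator. We also find the exponent when each individual is measured at $T$ independent design points. The transition persists for every $T<p$ and disappears for $T\ge p$.

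**Keywords:** empirical Bayes, local minimax risk, mixture of regression, nonparametric maximum likelihood estimator (NPMLE), phase transition, random coefficient regression, short panels.

## 1 Introduction

Consider $n$ individuals with responses $y_i\in\mathbb R$ and covariates $x_i\in\mathbb R^p$ related by
$$y_i=x_i^\top\beta^i+\sigma z_i,\qquad \beta^i\sim G^*,\quad x_i\sim\mu,\quad z_i\sim N(0,1),\tag{1}$$
where all the $\beta^i,x_i,z_i$ are independent. This is the mixture of linear regression, or random coefficient, model. Under a mixing distribution $G$, the conditional density of the response and the posterior mean of the coefficient vector are
$$f^G_x(y)=\int\frac1\sigma\phi\Big(\frac{y-x^\top\beta}{\sigma}\Big)dG(\beta),\qquad \theta^G_x(y)=\frac{1}{f^G_x(y)}\int\frac\beta\sigma\,\phi\Big(\frac{y-x^\top\beta}{\sigma}\Big)dG(\beta),$$
where $\phi$ is the standard normal density. An oracle who knows $G^*$ estimates $\beta^i$ by $\hat\beta^i_{\rm OB}=\theta^{G^*}_{x_i}(y_i)$.

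Jiang and Guntuboyina (2021) single out such individual inference as the chief attraction of the model. They estimate $G^*$ by the NPMLE $\hat G$ and propose the empirical Bayes estimates $\hat\beta^i_{\rm EB}=\theta^{\hat G}_{x_i}(y_i)$. Under compact support, they prove that $f^{\hat G}$ has squared Hellinger risk $O((\log n)^{p+1}/n)$. Their comparison of $\hat\beta^i_{\rm EB}$ with $\hat\beta^i_{\rm OB}$ is by simulation. We study that comparison theoretically. For any estimator $\tilde\beta=(\tilde\beta^1,\dots,\tilde\beta^n)$ based on the whole dataset, define the regret
$$\mathrm{Reg}_n(\tilde\beta,G^*):=\frac1n\sum_{i=1}^n\Big(\mathbb E\|\tilde\beta^i-\beta^i\|^2-\mathbb E\|\hat\beta^i_{\rm OB}-\beta^i\|^2\Big)=\frac1n\sum_{i=1}^n\mathbb E\|\tilde\beta^i-\hat\beta^i_{\rm OB}\|^2.\tag{2}$$

For Gaussian location mixtures with light-tailed priors, regret is bounded by squared Hellinger error up to logarithmic factors. It is therefore nearly $1/n$ on every subgaussian class (Jiang and Zhang (2009); Saha and Guntuboyina (2020); Soloff et al. (2025)). Polyanskiy and Wu (2021) and Chen and Wu (2026) study the precise logarithmic factors. One might expect the same conclusion for (1). We show that it is false in general, and we find what replaces it.

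An informal example shows the obstruction. Let $x=(1,t)$, and let the population be split evenly between the horizontal lines $y=A$ and $y=-A$. Add a group of relative size $\tau$ whose intercepts are uniform on $[-A,A]$ and whose common slope is either $\varepsilon$ or $-\varepsilon$. Shifting a uniform density changes it only at its ends. The sign of the slope therefore affects the data only near the two lines, where the main population masks it, and it cannot be detected when $\tau$ is of order $n^{-1/2}$. If $A$ is large, however, an observation midway between the lines almost certainly comes from the added group, and the oracle knows its slope. The regret then scales with $\tau$, while the squared Hellinger distance scales with $\tau^2$.

Our results show that such low-density valleys account for all of the excess regret. Let $F_x$ be the distribution function of $f_x=f^{G^*}_x$, and let $V_x=\min(F_x,1-F_x)$. Assume that $\sigma$ is known, that $p\ge 2$ is fixed, and that $\mu$ satisfies Assumption 1 below. For $G^*$ supported on a ball, and up to factors polynomial in $\log n$ and the radius, we prove the following.

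* The error of the estimated posterior mean at $(x,y)$ is at most $\sqrt{V_x(y)/n}\,/f_x(y)$, simultaneously for all $(x,y)$ with high probability (Theorem 1). This is the order of the standard error of a sample quantile.
* The regret bound obtained from this is the local minimax regret around every such $G^*$ (Theorem 2).

We then compute the minimax regret over balls (Theorem 3) and over subgaussian classes (Theorem 4). In the latter case the exponent leaves $1$ when the subgaussian scale of $x^\top\beta$ exceeds $\sigma$, and it tends to $1/2$ as that scale grows. The NPMLE over a ball of radius $\sigma\log n$ attains the exponent without knowing the scale. Theorem 5 gives the exponent for any fixed number of observations per individual.

Several earlier ideas enter. The identity linking conditional mean slopes to derivatives of conditional quantiles is due to Hoderlein and Mammen (2007). Closest to our question is Gaillac (2024), who derived Tweedie-type formulas for posterior means in random coefficient models and obtained a rate-optimal estimator under smoothness conditions. Song et al. (2026) prove regret consistency of the NPMLE in panels, with identification based on individual designs of full column rank. We know of no published regret rate for the NPMLE in (1).

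Our regret functional is a truncated form of $n^{-1}\int F(1-F)/f$, which governs the empirical quadratic Wasserstein distance on the line (Bobkov and Ledoux (2019)). The exponent in Theorem 4 coincides with the one found by Block et al. (2022) for the squared Gaussian-smoothed empirical Wasserstein distance in dimension one. Our comparison of $V$ with a power of $f$, and our use of rare distant mass, follow their one-dimensional analysis. What is new is the link with regret, the hidden-group lower bound, and the exponents for several observations.

Section 2 gives the upper bounds and Section 3 the minimax results. Section 4 treats several observations per individual. Section 5 contains the proofs.

## 2 Accuracy of the Empirical Bayes Estimates

### 2.1 Setting

We measure $y$ and $\beta$ in units of $\sigma$, so that $\sigma=1$ from now on. A convex body is a compact convex set with nonempty interior. Throughout, $p\ge2$, $n\ge3$, and the following holds.

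**Assumption 1.** The design $\mu$ is supported on a set $\mathcal X$ that is either a convex body in $\mathbb R^p$, or $\{1\}\times\mathcal X'$ for a convex body $\mathcal X'\subset\mathbb R^{p-1}$. It has a density, with respect to Lebesgue measure on $\mathcal X$, that is bounded below by a positive constant.

Put $B:=\max_{x\in\mathcal X}\|x\|$. For $R\ge1$, let $\mathcal P(R)$ be the set of probability measures on $\{\|\beta\|\le R\}$, and let
$$L:=2+R+\log n.$$
By an *NPMLE with radius $R$* we mean any measurable choice of $\hat G\in\mathcal P(R)$ such that
$$\sum_{i=1}^n\log f^{\hat G}_{x_i}(y_i)\ \ge\ \sup_{G\in\mathcal P(R)}\sum_{i=1}^n\log f^G_{x_i}(y_i)-\log n.\tag{3}$$
The slack in (3) allows an iterative algorithm to stop early.

Let $F^G_x$ be the distribution function of $f^G_x$, and let $V^G_x=\min(F^G_x,1-F^G_x)$. Define
$$\psi_n(v,f):=\min\Big\{\frac{v}{nf},\sqrt{\frac vn}\Big\},\qquad \rho_n(G):=\iint\psi_n\big(V^G_x(y),f^G_x(y)\big)\,dy\,d\mu(x).\tag{4}$$

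In Theorems 1–3, $C$ depends only on $p$ and $\mu$. These results are uniform in $n$, $R$ and the mixing distribution. The factor $L^C$ is polylogarithmic in $n$ whenever $R$ is, and we do not try to optimize it.

### 2.2 Pointwise and Regret Bounds

**Theorem 1 (Accuracy of individual estimates).** *Let $G^*\in\mathcal P(R)$ and let $\hat G$ be an NPMLE with radius $R$. With probability at least $1-n^{-2}$, for all $x\in\mathcal X$ and $y\in\mathbb R$,*
$$\big\|\theta^{\hat G}_x(y)-\theta^{G^*}_x(y)\big\|\le L^C\min\Big\{1,\frac{\sqrt{V^{G^*}_x(y)/n}}{f^{G^*}_x(y)}\Big\}.\tag{5}$$
*Moreover,*
$$\mathrm{Reg}_n(\hat\beta_{\rm EB},G^*)\le L^C\rho_n(G^*),\qquad \frac{L^{-C}}{n}\le\rho_n(G^*)\le\frac{L^C}{\sqrt n},\tag{6}$$
*and*
$$\frac1n\sum_{i=1}^n\mathbb E\big|x_i^\top(\hat\beta^i_{\rm EB}-\hat\beta^i_{\rm OB})\big|^2\le\frac{L^C}{n}.\tag{7}$$

By (7), the fitted values always have nearly parametric regret. Any slower rate comes from the components of $\beta^i$ orthogonal to $x_i$. These are the components needed to predict the individual's response at other covariate values.

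Without valleys the whole vector is estimated at this rate. For example, if $G^*\in\mathcal P(R)$ is log-concave, then so is each $f_x^{G^*}$. A log-concave density on the line with standard deviation $d$ satisfies $V\le\sqrt3\,d f$ (Bobkov (1999)), so in this case $\rho_n(G^*)\le L^C/n$.

## 3 Minimax Regret Results

For a class $\mathcal G$ of mixing distributions, let
$$\mathfrak R_n(\mathcal G):=\inf_{\tilde\beta}\sup_{G\in\mathcal G}\mathrm{Reg}_n(\tilde\beta,G).$$
The infimum is over all estimators, which may depend on $\mu$ and $\mathcal G$.

We first show that $\rho_n$ measures the difficulty of the problem near each $G_0\in\mathcal P(R)$. Define
$$\mathcal N_n(G_0):=\Big\{G\in\mathcal P(R+1):\ |F^G_x(y)-F^{G_0}_x(y)|\le\sqrt{V^{G_0}_x(y)/n}+1/n\ \text{ for all }x\in\mathcal X,\ y\in\mathbb R\Big\}.$$
The conditional distribution functions of its members lie within about one binomial standard error of those of $G_0$.

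**Theorem 2 (Local minimax regret).** *Let $G_0\in\mathcal P(R)$, and compute $\hat\beta_{\rm EB}$ from an NPMLE with radius $R+1$. Then*
$$L^{-C}\rho_n(G_0)\le\mathfrak R_n(\mathcal N_n(G_0))\le\sup_{G\in\mathcal N_n(G_0)}\mathrm{Reg}_n(\hat\beta_{\rm EB},G)\le L^C\rho_n(G_0).$$

The NPMLE does not use $G_0$. It therefore matches, up to $L^C$, a statistician who is told the neighborhood.

**Theorem 3 (Compactly supported mixing distributions).** *Let $r_n:=\min\{e^{B^2R^2/2}/n,\ n^{-1/2}\}$, and compute $\hat\beta_{\rm EB}$ from an NPMLE with radius $R$. Then*
$$L^{-C}r_n\le\mathfrak R_n(\mathcal P(R))\le\sup_{G\in\mathcal P(R)}\mathrm{Reg}_n(\hat\beta_{\rm EB},G)\le L^Cr_n.$$

For fixed $R$ this is a nearly parametric rate, but the first term in $r_n$ is the smaller one only when $n\ge e^{B^2R^2}$. In contrast, the Hellinger bound of Jiang and Guntuboyina (2021) is polynomial in $BR$. At $BR=\sqrt{\log n}$, the squared Hellinger risk is $n^{-1}$ and the minimax regret is $n^{-1/2}$, both up to logarithmic factors.

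We turn to unbounded support. Write $\bar\beta$ for the mean of $G$. For $s>0$, let $\mathcal G(s)$ consist of all $G$ with $\|\bar\beta\|\le s$ and
$$G\{\beta:\ v^\top(\beta-\bar\beta)>t\}\le2e^{-t^2/(2s^2)}\quad\text{for all unit vectors }v\text{ and all }t\ge0.\tag{8}$$

**Theorem 4 (Phase transition for subgaussian mixing distributions).** *Let $\lambda=sB$, and set*
$$\gamma=1\quad\text{if }\lambda\le1,\qquad\qquad\gamma=\frac12+\frac{\lambda^2}{1+\lambda^4}\quad\text{if }\lambda>1.$$
*Compute $\hat\beta_{\rm EB}$ from an NPMLE with radius $\log n$. There are $C$ and $n_0$, depending only on $p,\mu,s$, such that for $n\ge n_0$,*
$$\frac{n^{-\gamma}}{(\log n)^{C}}\le\mathfrak R_n(\mathcal G(s))\le\sup_{G\in\mathcal G(s)}\mathrm{Reg}_n(\hat\beta_{\rm EB},G)\le(\log n)^Cn^{-\gamma}.\tag{9}$$
*If $\gamma<1$, then for every sequence of estimators there is a single $G\in\mathcal G(s)$, not depending on $n$, with*
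$$\limsup_{n\to\infty}\frac{\log\mathrm{Reg}_n(\tilde\beta,G)}{\log n}\ge-\gamma.\tag{10}$$

## 4 Extension to Several Observations per Individual

Suppose now that each individual is measured $T$ times, so that
$$y_i=X_i\beta^i+z_i\in\mathbb R^T,\qquad z_i\sim N(0,I_T).\tag{11}$$
The rows of the $T\times p$ matrix $X_i$ are independent draws from $\mu$. We define $f^G_X$, $\theta^G_X$, the NPMLE and the regret as before, with $\phi$ the standard normal density on $\mathbb R^T$. The role of $V$ is played by the smallest integral of the density along a ray:
$$V^G_X(y):=\min_{\|\nu\|=1}\int_0^\infty f^G_X(y+t\nu)\,dt.$$
For $T=1$ this agrees with the earlier definition. In (4) we now integrate against $\mu^{\otimes T}$.

Let $T<p$, and let $\lambda_1\ge\dots\ge\lambda_T$ be the singular values of $sX$. Put $b(X)=1$ if $\lambda_1\le1$. Otherwise put
$$b(X):=(1+u)\Big(1-\frac{u}{\lambda_1^2}\Big),\qquad u:=\min\Big\{\lambda_T^2,\frac{\lambda_1^2-1}{2}\Big\}.\tag{12}$$
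This function is continuous and at least $1$. Let $b:=\max_{X\in\mathcal X^T}b(X)$.

**Theorem 5.** *Consider model (11), and allow all constants to depend on $T$. Theorem 1 holds, with $\|X_i(\hat\beta^i_{\rm EB}-\hat\beta^i_{\rm OB})\|^2$ in (7). The conclusions of Theorem 4 hold with*
$$\gamma=\frac{b}{2b-1}\quad\text{if }T<p,\qquad\qquad\gamma=1\quad\text{if }T\ge p.$$

We have $b(X)>1$ exactly when $\lambda_1>1$ and $\lambda_T>0$. Matrices of full rank are dense in $\mathcal X^T$, and the largest operator norm on $\mathcal X^T$ is $B\sqrt T$. Hence
$$\gamma<1\quad\Longleftrightarrow\quad T<p\ \text{ and }\ sB\sqrt T>1.$$
In particular, if $T<p$ and $T^{-1/2}<sB\le1$, the oracle is polynomially harder to match with $T$ observations than with one. For $T\ge p$, no lower bound on the singular values of $X_i$ is needed. We prove the local lower bound of Theorem 2 only for $T=1$.

## 5 Proofs

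### 5.1 Notation and Preliminary Facts

We work in model (11) unless we specify $T=1$. Constants $c,C>0$ depend only on $p,T,\mu$ and may change from line to line. We write $a\lesssim a'$ for $a\le L^Ca'$. Since $L\ge4$, this notation absorbs constants. The symbol $\iint$ denotes integration against $dy\,d\mu^{\otimes T}(X)$, and $\mathbb B(z,r)$ is a closed Euclidean ball. We usually drop the arguments $(X,y)$. Set
$$N^G:=f^G\theta^G,\qquad \mathfrak H^2(G,\tilde G):=\iint\big(\sqrt{f^G}-\sqrt{f^{\tilde G}}\big)^2,\qquad\bar B:=B\sqrt T.$$
For a large constant $C_0$, define
$$M:=C_0L,\qquad S:=\mathcal X^T\times\mathbb B(0,M),\qquad\varepsilon:=\frac1{16(1+\bar B)M}.$$
Then $\iint_S1\lesssim1$ and $\varepsilon\gtrsim1$. The following facts hold for $X\in\mathcal X^T$, $\|\beta\|\le R+1$ and $G\in\mathcal P(R+1)$.

**(F1)** We choose $C_0$ so that $M\ge2\bar B(R+1)+2$, $\int_{\|y\|>M}e^{-\|y\|}dy\le1/4$, and
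$$\phi(y-X\beta)\le e^{-\|y\|^2/8}\le n^{-2}e^{-\|y\|}\quad\text{for }\|y\|\ge M.$$
The last bound then holds for $f^G$ and, using the outward ray, for $V^G$. Thus $S^c$ contributes at most $C/n$ to $\rho_n(G)$.

**(F2)** Extend $\phi$ to an entire function on $\mathbb C^T$. If $a\in\mathbb R^T$, $\|a\|\le2M$, $\zeta\in\mathbb C^T$ and $\|\zeta\|\le1/(8M)$, then
$$\tfrac12\phi(a)\le|\phi(a+\zeta)|\le2\phi(a),$$
because $|a^\top\zeta+\zeta^\top\zeta/2|<\log2$.

**(F3)** We have $V^G\le1$ and $f^G\le3(M+\|y\|)V^G$. The first bound holds because line integrals of $\phi$ are at most $1$. The second holds because $\phi(a+t\nu)\ge\phi(a)/e$ for $0\le t\le1/(1+\|a\|)$.

**(F4)** For every unit vector $\nu$ and every $r\ge0$,
$$V^G\le\sqrt{2\pi}\,e^{r^2/2}f^G+G\{\beta:\ \nu^\top(X\beta-y)>r\}.$$
Indeed, $\phi(y+t\nu-X\beta)=\phi(y-X\beta)e^{t\alpha-t^2/2}$ with $\alpha=\nu^\top(X\beta-y)$. Integrate over $t>0$, and bound the integral by $1$ when $\alpha>r$.

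**(F5)** Differentiation under the integral sign gives
$$XN^G=yf^G+\nabla_yf^G,\qquad\frac{\partial N^G_j}{\partial y_l}=-\frac{\partial f^G}{\partial X_{lj}}.$$
The first identity is Tweedie's formula. The second is a differential form of the identity in Hoderlein and Mammen (2007) and Gaillac (2024).

### 5.2 Proof of Theorem 1

We prove the theorem for general $T$, which also gives the first assertion of Theorem 5. The main ingredient is the deterministic Theorem 6 of Section 5.6. We also need a Hellinger bound. For $T=1$ this is essentially Theorem 4 of Jiang and Guntuboyina (2021). The short proof below follows the method of Zhang (2009).

**Lemma 1.** *If $G^*\in\mathcal P(R)$ and $\hat G$ is an NPMLE with radius $R$, then $\mathfrak H^2(\hat G,G^*)\le L^C/n$ with probability at least $1-n^{-2}$.*

*Proof of Lemma 1.* Let $\eta^{-1}=8n^2\,\mathrm{vol}\,\mathbb B(0,M)$, so that $\log(1/\eta)\le CL$. On $S$ we have $\|y-X\beta\|^2/2\le2M^2$. Truncate the exponential series after $\lceil CL^2\rceil$ terms and integrate in $\beta$. This shows that each $f^G$ is within $\eta$, uniformly on $S$, of a polynomial in $(X,y)$ of degree at most $CL^2$.

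These polynomials lie in the sup-norm ball of radius $2$ of a space of dimension at most $L^C$. That ball is covered by $(1+4/\eta)^{L^C}$ balls of radius $\eta$. Hence $\mathcal P(R)$ splits into at most $\exp(L^C)$ classes, within each of which the densities differ by at most
$$w:=4\eta\,1_S+n^{-2}e^{-\|y\|}1_{S^c}.$$
Note that $\iint w\le n^{-2}$.

Fix $t>0$. From every class containing some $G$ with $\mathfrak H^2(G,G^*)\ge t$, select one such $G$. If $\mathfrak H^2(\hat G,G^*)\ge t$, then by (3) some selected $G$ satisfies
$$\prod_{i=1}^n\frac{f^G+w}{f^{G^*}}(X_i,y_i)\ge\frac1n.$$
For fixed $G$, Markov's inequality applied to the square root bounds the probability of this event by
$$\sqrt n\Big(\iint\sqrt{(f^G+w)f^{G^*}}\Big)^n\le\sqrt n\Big(1-\frac t2+\frac1n\Big)^n\le\sqrt n\,e^{1-nt/2}.$$
Here we used $\iint\sqrt{wf^{G^*}}\le(\iint w)^{1/2}$. Take a union bound, with $nt$ a large enough power of $L$. ∎

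*Proof of Theorem 1.* Write $f,V$ for $f^{G^*},V^{G^*}$. On the event of Lemma 1, Theorem 6(a) gives (5).

On $S$, (F3) gives $f\lesssim V\le1$. Therefore
$$n^{-1/2}\ge\psi_n(V,f)\gtrsim\min\{1/n,\sqrt{f/n}\}\ge f/n.$$
Together with (F1), this proves both bounds on $\rho_n$ in (6).

Since (5) is uniform, we may evaluate it at the data points. Off the event of Lemma 1, the error is at most $2R$. Hence
$$\mathrm{Reg}_n(\hat\beta_{\rm EB},G^*)\lesssim\iint\min\Big\{f,\frac V{nf}\Big\}+n^{-2}\lesssim\rho_n(G^*).$$
The last step uses that the minimum of two numbers is at most their geometric mean. In the same way, Theorem 6(b) bounds the left side of (7) by $L^C(\iint\min\{f,1/n\}+n^{-2})\lesssim1/n$. ∎

When $T\ge p$, the last argument with Theorem 6(c) gives
$$\sup_{G\in\mathcal P(R)}\mathrm{Reg}_n(\hat\beta_{\rm EB},G)\lesssim1/n.\tag{13}$$

### 5.3 Proof of Theorem 2

All our lower bounds come from one construction, which we give for general $T$. Fix $\kappa=1+C\sqrt{\log L}$ such that
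$$\mathbb P\{\|Z\|>\kappa-1\}\le\varepsilon/(8L)\quad\text{for }Z\sim N(0,I_T).$$
Then $e^{(\kappa+1)^2}\lesssim1$.

Let $G_0\in\mathcal P(R)$. Let $D\subset\mathbb B(0,R)$ be either a single point or, when $T<p$, a closed Euclidean ball in a $T$-dimensional affine subspace of $\mathbb R^p$. We call the latter a disc. Write $\partial D$ for its relative boundary, with $\partial D=D$ for a point. Suppose that
$$G_0(\mathbb B(\xi,\varepsilon))\ge m>0\quad\text{for every }\xi\in\partial D.$$
Take a unit vector $v$ orthogonal to the directions of $D$, and let $Q_\pm$ be uniform on $D\pm\varepsilon v$. Define
$$G_\pm:=(1-\tau)G_0+\tau Q_\pm,\qquad\tau:=\tfrac14\sqrt{m/n}.\tag{14}$$

**Lemma 2 (Hidden group).** *If $D$ is a point, then $\mathfrak R_n(\{G_+,G_-\})\gtrsim m^2/n$. If $D$ is a disc, then*
$$\mathfrak R_n(\{G_+,G_-\})\gtrsim\iint_{A(D)}\psi_n(m,f^{G_0}),\qquad A(D):=\{(X,y):\ \mathbb B(y,\kappa)\subset XD\}.$$

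*Proof of Lemma 2.* Write $f_0,f_\pm,q_\pm$ for the densities under $G_0,G_\pm,Q_\pm$, and $\theta_\pm$ for $\theta^{G_\pm}$.

*Step 1: the two laws are close.* Let $W$ be the set of points within distance $\bar B\varepsilon$ of $X\partial D$. We claim that the images of $Q_+$ and $Q_-$ under $X$ agree outside $W$. If $D$ is a disc and $X$ is injective on it, the images are uniform on the translates $XD\pm\varepsilon Xv$ of an ellipsoid with boundary $X\partial D$. The symmetric difference of these translates lies in $W$. In all other cases $XD=X\partial D$, so both images are supported in $W$.

It follows that $|q_+-q_-|\le\sup_{a\in W}\phi(y-a)$. For each $a\in W$, the set $\{\beta:\|X\beta-a\|\le2\bar B\varepsilon\}$ has $G_0$-mass at least $m$. So (F2) gives
$$|q_+-q_-|\le2f_0/m\quad\text{on }S.$$
Since $f_++f_-\ge f_0$, we obtain
$$\mathfrak H^2(G_+,G_-)\le\iint_S\frac{\tau^2(q_+-q_-)^2}{f_0}+\iint_{S^c}(f_++f_-)\le\frac{4\tau^2}{m}+\frac1{2n^2}\le\frac1n.$$

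*Step 2: reduction to the two Bayes rules.* Let $P_\pm$ be the joint densities of $n-1$ observations. By Le Cam's inequality,
$$\int\min(P_+,P_-)\ge\frac12\Big(\int\sqrt{P_+P_-}\Big)^2\ge\frac12\Big(1-\frac1{2n}\Big)^{2(n-1)}\ge\frac18.$$
For each $i$, we have $\|\tilde\beta^i-\theta_+\|^2+\|\tilde\beta^i-\theta_-\|^2\ge\|\theta_+-\theta_-\|^2/2$ at $(X_i,y_i)$. Integrating out the other $n-1$ observations and averaging over $i$ gives
$$\mathfrak R_n(\{G_+,G_-\})\ge\frac1{32}\iint\|\theta_+-\theta_-\|^2\min(f_+,f_-).\tag{15}$$

*Step 3: the case of a disc.* Let $(X,y)\in A(D)$. The volume $|XD|$ lies between $c$ and $L^C$, and both translates $XD\pm\varepsilon Xv$ contain $\mathbb B(y,\kappa-1)$. Therefore
$$1-\frac{\varepsilon}{8L}\le|XD|\,q_\pm\le1.$$
In particular, $f_0+\tau\lesssim f_\pm\lesssim f_0+\tau$. By the definition of $\theta_-$,
$$(\theta_+-\theta_-)f_+=\int(\beta-\theta_-)\,\phi(y-X\beta)\,d(G_+-G_-)(\beta).$$
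Let $\xi$ be the center of $D$. Then $v^\top(\beta-\xi)=\pm\varepsilon$ under $Q_\pm$, and $\|\xi-\theta_-\|\le2L$. Hence
$$v^\top(\theta_+-\theta_-)f_+=\tau\big[\varepsilon(q_++q_-)+v^\top(\xi-\theta_-)(q_+-q_-)\big]\ge\frac{\tau\varepsilon}{2|XD|}\gtrsim\tau.$$
On $A(D)$, the integrand in (15) is thus $\gtrsim\tau^2/(f_0+\tau)\gtrsim\psi_n(m,f_0)$.

*Step 4: the case $D=\{\xi\}$.* For $Xv\ne0$, put $\nu=Xv/\|Xv\|$ and consider
$$y=X\xi+w+t\nu,\qquad w\perp\nu,\quad\|w\|\le1,\quad0\le t\le1.$$
On this set $cm\le f_\pm\le1$. At $t=0$ we have $f_+=f_-$. At $t=1$ we have $\log(f_+/f_-)\ge f_+-f_-\ge c\tau\varepsilon\|Xv\|$. By (F5), the $t$-derivative of $\log(f_+/f_-)$ is $\nu^\top X(\theta_+-\theta_-)$. The Cauchy–Schwarz inequality gives
$$\int_0^1\|\theta_+-\theta_-\|^2dt\ge c\tau^2\varepsilon^2\|Xv\|^2.$$
Integrate over $X$, and over $w$ if $T>1$. Assumption 1 gives $\int\|Xv\|^2d\mu^{\otimes T}\ge c$. So the right side of (15) is $\gtrsim m\tau^2\gtrsim m^2/n$. ∎

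*Proof of Theorem 2.* Here $T=1$. A subscript $0$ refers to $G_0$, and $\mathfrak R:=\mathfrak R_n(\mathcal N_n(G_0))$.

*Upper bound.* By Theorem 1 with radius $R+1$, it suffices to show that $\rho_n(G)\lesssim\rho_n(G_0)$ for $G\in\mathcal N_n(G_0)$. Write $f,V$ for $f^G,V^G$, and fix $(x,y)\in S$. The definition of the neighborhood gives $V\le2V_0+2/n$. If $V_0\le1/n$, then $\psi_n(V,f)\le2/n$.

Suppose instead that $V_0>1/n$, so that $V\le4V_0$. By (F2), both densities stay within a factor $2$ of their values at $y$ on $[y,y+\varepsilon]$. By (F3), $V_0(y+\varepsilon)\le V_0+2\varepsilon f_0\le2V_0$. Comparing the increments of the two distribution functions over this interval gives
$$\varepsilon f_0/2\le2\varepsilon f+5\sqrt{V_0/n}.$$
Consequently
$$\psi_n(V,f)\le\frac{4V_0}{n\max\{f,\sqrt{V_0/n}\}}\lesssim\frac{V_0}{n\max\{f_0,\sqrt{V_0/n}\}}=\psi_n(V_0,f_0).$$
Now (F1) and (6) give $\rho_n(G)\lesssim\rho_n(G_0)+1/n\lesssim\rho_n(G_0)$.

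*Every pair (14) lies in $\mathcal N_n(G_0)$.* Let $\Phi$ be the standard normal distribution function, and fix $(x,y)\in S$. Since $(\log\Phi)'(a)\le1+|a|$, the function $\beta\mapsto\Phi(y-x^\top\beta)$ varies by at most a factor $2$ on $\mathbb B(\xi,\varepsilon)$ for $\xi\in\partial D$. On the segment $D\pm\varepsilon v$ it is largest at an endpoint. Hence $F^{Q_\pm}\le2F_0/m$, and in the same way $1-F^{Q_\pm}\le2(1-F_0)/m$. Thus
$$|F^{G_\pm}-F_0|\le\tau\min\{1,2V_0/m\}\le\tau\sqrt{2V_0/m}\le\sqrt{V_0/n}.$$
Off $S$, the difference is at most $n^{-2}$ by (F1).

*Lower bound.* Cover $\mathbb B(0,R)$ by $J\lesssim1$ balls $\mathbb B(\xi_j,\varepsilon)$ with distinct centers in $\mathbb B(0,R)$. Let $m_j$ be their $G_0$-masses. Some $m_j$ is at least $1/J$, so the point case of Lemma 2 gives $\mathfrak R\gtrsim1/n$.

For $j\neq k$, let $D_{jk}$ be the segment from $\xi_j$ to $\xi_k$, and let $m_{jk}=\min(m_j,m_k)$. The disc case gives
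$$\iint_{A(D_{jk})}\psi_n(m_{jk},f_0)\lesssim\mathfrak R,\tag{16}$$
and this is trivial if $m_{jk}=0$.

Put $K=\sqrt{2\pi}\,e^{(\kappa+1)^2/2}\lesssim1$, and fix $(x,y)\in S$. If $V_0\le2Kf_0$, then $\psi_n(V_0,f_0)\le2K/n$. Otherwise, (F4) with $\nu=\pm1$ shows that each of the half-spaces
$$\{\beta:x^\top\beta>y+\kappa+1\},\qquad\{\beta:x^\top\beta<y-\kappa-1\}$$
has $G_0$-mass at least $V_0/2$. Each therefore meets a ball of the cover with mass at least $V_0/(2J)$. The centers of these two balls satisfy $x^\top\xi_j\ge y+\kappa$ and $x^\top\xi_k\le y-\kappa$, so $(x,y)\in A(D_{jk})$. We have shown that, on $S$,
$$\psi_n(V_0,f_0)\le\frac{2K}n+2J\sum_{j\ne k}1_{A(D_{jk})}\,\psi_n(m_{jk},f_0).$$
Integrating and using (F1) and (16) gives $\rho_n(G_0)\lesssim1/n+\mathfrak R\lesssim\mathfrak R$. ∎

### 5.4 Proof of Theorem 3

Here $T=1$. Apply (F4) with $r=BR$ and with $\nu\in\{-1,1\}$ chosen so that $\nu y\ge0$. For $G\in\mathcal P(R)$ the second term vanishes, so $V^G\le\sqrt{2\pi}\,e^{B^2R^2/2}f^G$. With (F1) and (6), this proves the upper bound.

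If $BR<\kappa+1$, then $r_n\lesssim1/n$. The lower bound then follows from Lemma 2 with $G_0=\delta_{\{0\}}$ and $D=\{0\}$.

Otherwise, choose $x_0\in\mathcal X$ with $\|x_0\|=B$, and put $\xi=(R-\varepsilon)x_0/B$. Take
$$G_0=\tfrac12(\delta_{\{\xi\}}+\delta_{\{-\xi\}}),\qquad D=[-\xi,\xi],\qquad m=\tfrac12.$$
Then $G_\pm\in\mathcal P(R)$. If $\|x-x_0\|\le\varepsilon/R$ and $|y|\le\varepsilon$, then $x^\top\xi-|y|\ge BR-1/(8M)\ge\kappa$. So $(x,y)\in A(D)$, and $f^{G_0}\le2\phi(BR)$ by (F2).

These pairs have measure $\gtrsim1$. Indeed, by convexity, $\mathcal X\cap\mathbb B(x_0,r)$ contains a copy of $\mathcal X$ scaled by $cr$ for $r\le1$. Lemma 2 now gives $\mathfrak R_n(\mathcal P(R))\gtrsim\psi_n(\frac12,2\phi(BR))\gtrsim r_n$. ∎

### 5.5 Proofs of Theorems 4 and 5

For $T=1$ and $\lambda>1$, (12) gives $b=(1+\lambda^2)^2/(4\lambda^2)$. Then $b/(2b-1)=\frac12+\lambda^2/(1+\lambda^4)$, so Theorem 4 is a special case of Theorem 5. The next lemma explains (12).

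**Lemma 3.** *Let $T<p$ and let $X$ be a $T\times p$ matrix.*

*(i) If $b'\ge b(X)$ and $w\in\mathbb R^T$ has $\|w\|\ge\sqrt{b'}$, then some unit vector $\nu$ satisfies $\nu^\top w+\sqrt{b'-1}\ge s\|X^\top\nu\|$.*

*(ii) If $b(X)>1$, then some $w$ with $\|w\|=\sqrt{b(X)}$ satisfies $\nu^\top w+\sqrt{b(X)-1}\le s\|X^\top\nu\|$ for all unit vectors $\nu$.*

*Proof of Lemma 3.* If $\lambda_1\le1$, then (ii) is void and $\nu=w/\|w\|$ proves (i). Let $\lambda_1>1$ and take $u$ from (12). Then $b(X)-1=u(\lambda_1^2-1-u)/\lambda_1^2$. For $0\le t\le1$, the Cauchy–Schwarz inequality and $u\le\lambda_T^2$ give
$$\begin{aligned}t\sqrt{b(X)}+\sqrt{b(X)-1}&=t\sqrt{\lambda_1^2-u}\,\frac{\sqrt{1+u}}{\lambda_1}+\sqrt u\,\frac{\sqrt{\lambda_1^2-1-u}}{\lambda_1}\\&\le\sqrt{t^2\lambda_1^2+(1-t^2)u}\le\sqrt{t^2\lambda_1^2+(1-t^2)\lambda_T^2}=:H(t).\end{aligned}$$
Define $t_*\in[0,1]$ by
$$t_*^2=\frac{u(1+u)}{(\lambda_1^2-u)(\lambda_1^2-1-u)}.$$
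At $t_*$ the first inequality is an equality. So is the second, because either $u=\lambda_T^2$ or $t_*=1$.

Let $\omega_1,\omega_T$ be unit left singular vectors for $\lambda_1,\lambda_T$. For (ii), take $w=\sqrt{b(X)}\,\omega_1$ and use $s\|X^\top\nu\|\ge H(|\nu^\top\omega_1|)$.

For (i), choose the sign of $\omega_T$ so that its angle with $w$ is at most $\pi/2=\arccos t_*+\arccos\sqrt{1-t_*^2}$. On the arc from $w/\|w\|$ to $\omega_T$ there is then a unit vector $\nu$ with $\nu^\top w\ge t_*\|w\|$ and $\nu^\top\omega_T\ge\sqrt{1-t_*^2}$. For this $\nu$,
$$s\|X^\top\nu\|\le H(t_*)=t_*\sqrt{b(X)}+\sqrt{b(X)-1}\le\nu^\top w+\sqrt{b'-1}.\qquad∎$$

*Proof of Theorem 5.* It remains to prove (9) and (10). We take $R=\log n$ and $n$ large, and constants may now depend on $s$.

*Step 1: truncation.* Let $G^*\in\mathcal G(s)$ have mean $\bar\beta$, and let $G$ be $G^*$ conditioned on $\mathbb B(0,R)$. Applying (8) to the coordinates shows that $G^*$ has bounded fourth moment and that $\chi:=G^*\{\|\beta\|>R\}\le Ce^{-c(\log n)^2}$.

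Given that all the $\beta^i$ lie in the ball, the data follow the model with mixing distribution $G$. By Cauchy–Schwarz, the mean squared error of $\hat\beta_{\rm EB}$ under $G^*$ exceeds that under $G$ by at most $CR^2\sqrt{n\chi}$. Since $G^*\ge(1-\chi)G$, the Bayes risk of $G^*$ is at least that of $G$ minus $\chi R^2$. Hence
$$\mathrm{Reg}_n(\hat\beta_{\rm EB},G^*)\le\mathrm{Reg}_n(\hat\beta_{\rm EB},G)+1/n.$$
For $T\ge p$, (13) now gives the upper bound in (9). For $T<p$, Theorem 1 reduces it to showing $\rho_n(G)\lesssim n^{-\gamma}$.

*Step 2: the upper bound for $T<p$.* Write $f,V$ for $f^G,V^G$. We claim that
$$V\le Cf^{1/b}\quad\text{on }S.\tag{17}$$
Put $w=y-X\bar\beta$. The mean of $G$ is within $1/n$ of $\bar\beta$, and $G\le2G^*$. So $\int\|y-X\beta\|^2dG\le\|w\|^2+C$ on $S$. Jensen's inequality gives $f\ge c_1e^{-\|w\|^2/2}$ for a constant $c_1\in(0,1)$.

If $f\ge c_1$, then (17) follows from $V\le1$. Otherwise write $f=c_1e^{-ba^2/2}$ with $a>0$, so that $\|w/a\|\ge\sqrt b$. Put $r=a\sqrt{b-1}$. Lemma 3(i) provides a unit vector $\nu$ with $\nu^\top w+r\ge as\|X^\top\nu\|$. By (F4) and (8),
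$$V\le\sqrt{2\pi}\,e^{r^2/2}f+2G^*\big\{\nu^\top X(\beta-\bar\beta)>as\|X^\top\nu\|\big\}\le Ce^{-a^2/2}.$$
This proves (17). It follows that, on $S$,
$$\psi_n(V,f)\le C\min\{V^{1-b}/n,\sqrt{V/n}\}\le Cn^{-b/(2b-1)}.$$
For the last step, use the first term when $V\ge n^{-1/(2b-1)}$ and the second term otherwise. With (F1), we get $\rho_n(G)\lesssim n^{-\gamma}$.

*Step 3: the lower bound.* If $\gamma=1$, apply Lemma 2 with $G_0=\delta_{\{0\}}$ and $D=\{0\}$. The resulting $G_\pm$ belong to $\mathcal G(s)$ once $\varepsilon\le s$, because (8) is automatic for $t\le s$.

Now let $T<p$ and $b>1$. Choose $X_0\in\mathcal X^T$ with $b(X_0)=b$. It has rank $T$. Put
$$a^2=\frac{2\log n}{2b-1},\qquad\ell=sa,\qquad m_0=e^{-(\ell+\varepsilon)^2/(2s^2)},$$
so that $ce^{-a^2/2}\le m_0\le e^{-a^2/2}$. Let $D$ be the disc of radius $\ell$ about the origin in the row space of $X_0$, and let
$$G_0=(1-m_0)\delta_{\{0\}}+m_0\,\mathrm{Unif}(\partial D).$$
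For large $n$ we have $\ell\le R$. In Lemma 2, take $m$ to be $m_0$ times the $\mathrm{Unif}(\partial D)$-mass of an $\varepsilon$-ball centered on $\partial D$. Then $m_0\lesssim m\le m_0$. Also $\tau\le m_0$, since $m_0\ge1/n$ for large $n$.

The mean of $G_\pm$ is $\bar\beta=\pm\tau\varepsilon v$. Under $G_\pm$, the norm $\|\beta-\bar\beta\|$ never exceeds $\ell+\varepsilon$, and it exceeds $\varepsilon$ with probability at most $m_0+\tau\le2m_0$. Hence $G_\pm\in\mathcal G(s)$.

The support function of $X_0D$ is $\nu\mapsto as\|X_0^\top\nu\|$. By Lemma 3(ii), $X_0D$ contains $\mathbb B(aw,a\sqrt{b-1})$ for some $w$ with $\|w\|=\sqrt b$. Consider the pairs $(X,y)$ with
$$\|X-X_0\|_{\rm op}\le1/(\ell a),\qquad\|y-aw\|\le1/a.$$
They have measure $\gtrsim1$, as in Section 5.4. For such a pair, the support functions of $XD$ and $X_0D$ differ by at most $1/a$ on unit vectors, so
$$XD\supset\mathbb B\big(y,\ a\sqrt{b-1}-2/a\big).$$
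For large $n$ this radius exceeds $\kappa$, so $(X,y)\in A(D)$. As $X\partial D$ is the boundary of $XD$, we also get
$$f^{G_0}\le e^{-(a\sqrt b-1/a)^2/2}+m_0\,e^{-(a\sqrt{b-1}-2/a)^2/2}\le Ce^{-ba^2/2}.\tag{18}$$
Lemma 2 therefore gives
$$\mathfrak R_n(\mathcal G(s))\gtrsim\min\Big\{\frac{e^{(b-1)a^2/2}}n,\frac{e^{-a^2/4}}{\sqrt n}\Big\}=n^{-b/(2b-1)}.$$
This completes the proof of (9).

*Step 4: a single mixing distribution.* Fix a sequence of estimators, and start from $\Gamma_0=\delta_{\{0\}}$. Given a compactly supported $\Gamma_{k-1}$, repeat the construction of Step 3 with $\Gamma_{k-1}$ in place of $\delta_{\{0\}}$ and with $m_0=e^{-(\ell+3)^2/(2s^2)}$. This changes $m$ and the bound (18) by factors $e^{O(a)}=n^{o(1)}$. So for every sufficiently large $n$, the given estimator has regret at least $2n^{-\gamma-1/k}$ under one of $G_\pm$.

Choose such an $n=n_k>n_{k-1}$, let $\ell_k$ be the corresponding radius, and call that distribution $\Gamma_k$. It has the form
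$$\Gamma_k=(1-\pi_k)\Gamma_{k-1}+\pi_k\Lambda_k,\qquad\Lambda_k\in\mathcal P(\ell_k+1),\quad\pi_k\le2e^{-(\ell_k+3)^2/(2s^2)}.$$
By enlarging $n_k$ we can ensure $\pi_k\le2^{-k}e^{-(\ell_k+2)^2/(2s^2)}$, and we can make $\pi_k(\ell_k+1)^2$ as small as we wish. The $\Gamma_k$ then converge in total variation to a distribution $G$ with
$$\Big(1-\sum_{j>k}\pi_j\Big)\Gamma_k\le G\le\Gamma_k+\sum_{j>k}\pi_j\Lambda_j\quad\text{for all }k\ge0.\tag{19}$$

Arrange that $\sum_k\pi_k(\ell_k+1)\le\min(1,s)$. This sum bounds the norm of the mean $\bar\beta$ of $G$. For $t\ge s$, (19) with $k=0$ gives
$$G\{\|\beta-\bar\beta\|>t\}\le\sum_{k:\ \ell_k+2>t}\pi_k\le e^{-t^2/(2s^2)}.$$
Thus $G\in\mathcal G(s)$.

By (19), the mean squared error at sample size $n_k$ under $G$ is at least $(1-\sum_{j>k}\pi_j)^{n_k}$ times that under $\Gamma_k$. Using the Bayes rule of $\Gamma_k$ shows that the Bayes risk of $G$ exceeds that of $\Gamma_k$ by at most $4\sum_{j>k}\pi_j(\ell_j+1)^2$. If each $n_j$ is large enough in terms of the earlier choices, the regret under $G$ at $n_k$ is therefore at least $n_k^{-\gamma-1/k}$ for every $k$. This proves (10). ∎

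### 5.6 Stability Result: Theorem 6 and Its Proof

The following theorem turns a Hellinger bound into pointwise bounds on posterior means.

**Theorem 6.** *Let $G,\tilde G\in\mathcal P(R)$ satisfy $\mathfrak H^2(G,\tilde G)\le L^{C_1}/n$. Write $f,V,\theta$ for $f^G,V^G,\theta^G$, and $\tilde\theta$ for $\theta^{\tilde G}$. With constants that may also depend on $C_1$, the following hold everywhere on $\mathcal X^T\times\mathbb R^T$.*

*(a) $\|\tilde\theta-\theta\|\lesssim\min\{1,\sqrt{V/n}\,/f\}$.*

*(b) $\|X(\tilde\theta-\theta)\|\lesssim\min\{1,(nf)^{-1/2}\}$.*

*(c) If $T\ge p$, then $\|\tilde\theta-\theta\|\lesssim\min\{1,(nf)^{-1/2}\}$.*

Chen and Wu (2026) bound regret in the normal means model by combining polynomial approximation with derivative inequalities for polynomials. We use a local version of this idea, jointly in the covariates and the response. It rests on the following inequality of Wilhelmsen (1974). If $\Omega\subset\mathbb R^q$ is a convex body of minimal width $\omega$ and $P$ is a real polynomial of degree at most $k$, then
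$$\max_\Omega\|\nabla P\|\le\frac{4k^2}\omega\max_\Omega|P|.\tag{20}$$

**Lemma 4.** *Let $\Omega\subset\mathbb R^q$ be a convex body of diameter at most $d$. Let $z\in\Omega$, $0<r\le1$ and $\Omega_z=z+r(\Omega-z)\subset\Omega$. Suppose that $h$ is entire, real on $\mathbb R^q$, and bounded by $A$ on the complex ball of radius $2rd$ about $z$. Then for all integers $k\ge1$,*
$$|h(z)|+r\|\nabla h(z)\|\le C_{\Omega,d}\,k^{q+2}\big(r^{-q/2}\|h\|_{L^2(\Omega_z)}+2^{-k}A\big).$$
*The constant is unchanged by translations of $\Omega$.*

*Proof of Lemma 4.* By rescaling about $z$, we may take $r=1$. Let $P$ be the Taylor polynomial of $h$ of degree $k$ at $z$. Cauchy's estimates on complex lines through $z$ give $|h-P|\le2^{-k}A$ on $\Omega$.

By (20), $|P|\ge\frac12\max_\Omega|P|$ on the copy of $\Omega$ shrunk by the factor $\omega/(8k^2d)$ about a maximizer of $|P|$. Hence
$$\max_\Omega|P|\le C_{\Omega,d}\,k^q\|P\|_{L^2(\Omega)}.$$
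Since $h$ and $P$ have the same value and gradient at $z$, a second use of (20) finishes the proof. ∎

*Proof of Theorem 6.* Put $h=f^{\tilde G}-f$, $g=f^{\tilde G}+f$ and $U=N^{\tilde G}-N^G$. Then $g\le1$ and
$$(\tilde\theta-\theta)f=U-\tilde\theta h.\tag{21}$$
We identify $X$ with its free entries, meaning all entries outside the intercept column if there is one. Gradients are taken in these entries and in $y$.

*Step 1: a local bound.* Fix $z=(X,y)\in S$. Let $\Omega=\mathcal X^T\times(y+[-1,1]^T)$, let $d$ be its diameter, and take $r=1/(16dML)$ and $k=\lceil L\rceil$.

On the complex ball of radius $2rd$ about $z$, the vector $y-X\beta$ moves by at most $1/(8M)$. By (F2), $|h|\le2g(z)$ and $\|U\|\le2Rg(z)$ on this ball, and $g\le2g(z)$ on $\Omega_z$. Since $h^2\le2g\,(\sqrt{f^{\tilde G}}-\sqrt f)^2$, Assumption 1 gives
$$\|h\|^2_{L^2(\Omega_z)}\le Cg(z)\,\mathfrak H^2(G,\tilde G)\lesssim g(z)/n.$$
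As $2^{-k}\le n^{-1/2}$, Lemma 4 yields $|h|+\|\nabla h\|\lesssim\sqrt{g/n}$ on $S$. Together with $g\le2f+|h|$, this implies $g\lesssim f+1/n$. By (F5), $XU=yh+\nabla_yh$. We conclude that
$$|h|+\|\nabla h\|+\|XU\|\lesssim\sqrt{g/n}\lesssim\sqrt{f/n}+1/n\quad\text{on }S.\tag{22}$$

If $f\ge1/n$, then $(X,y)\in S$ by (F1), and (21) and (22) give the second bound in (b). The first bound, and the case $f<1/n$, follow from $\|\tilde\theta-\theta\|\le2R$.

*Step 2: integration along a ray.* Fix $(X,y)\in S$, and let $\nu$ attain the minimum that defines $V$. The ray $y+t\nu$ leaves $\mathbb B(0,M)$ at some time $t_0\le2M$. For a free column $j$, (F5) gives
$$U_j(X,y)=U_j(X,y+t_0\nu)+\int_0^{t_0}\sum_{l=1}^T\nu_l\frac{\partial h}{\partial X_{lj}}(X,y+t\nu)\,dt.$$
By (F1), the first term is at most $2Rn^{-2}$ in absolute value. By Cauchy–Schwarz, $\int_0^{t_0}\sqrt{f(X,y+t\nu)}\,dt\le\sqrt{2MV}$. So (22) gives
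$$|U_j|\lesssim\sqrt{V/n}+1/n.$$
For an intercept column, the same bound follows from $U_1=(XU)_1-\sum_{j\ge2}X_{1j}U_j$, using (22) and $f\lesssim V$. By (21),
$$\|\tilde\theta-\theta\|\lesssim\frac{\sqrt{V/n}+1/n}{f}\quad\text{on }S.$$
This proves (a) on $S$ when $V\ge1/n$. If $V<1/n$ or $(X,y)\notin S$, then (F3) and (F1) give
$$\frac{\sqrt{V/n}}f\ge\frac1{3(M+\|y\|)\sqrt{nV}}\gtrsim1,$$
and (a) follows from $\|\tilde\theta-\theta\|\le2R$.

*Step 3: the case $T\ge p$.* Let $\Delta(X)$ be the determinant of the first $p$ rows of $X$, and let $0<\eta\le1$. If $|\Delta(X)|\le\eta$, then one of these rows lies within $\eta^{1/p}$ of the span of the preceding ones. The points of $\mathcal X$ within distance $t$ of a proper linear subspace have Lebesgue measure at most $Ct$. So $\{X\in\mathcal X^T:|\Delta(X)|\le\eta\}$ has measure at most $C\eta^{1/p}$. Outside this set, Cramer's rule and (22) give $\|U\|\lesssim\eta^{-1}\sqrt{g/n}$ on $S$.

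Fix $y$ with $\|y\|\le M$, and let
$$H:=\max_{X\in\mathcal X^T}\frac{\|U(X,y)\|}{\sqrt{g(X,y)}}<\infty.$$
Apply Lemma 4 to each coordinate of $X\mapsto U(X,y)$ at a maximizer, with $\Omega=\mathcal X^T$ and with $d,r,k$ as in Step 1. Splitting the $L^2$ norm according to whether $|\Delta|\le\eta$ gives
$$H\le L^C\big(\eta^{-1}n^{-1/2}+\eta^{1/(2p)}H\big),$$
where $C$ does not depend on $\eta$. The choice $\eta=(2L^C)^{-2p}$ yields $H\lesssim n^{-1/2}$. Thus $\|U\|\lesssim\sqrt{f/n}+1/n$ on $S$, and (c) follows in the same way as (b). ∎
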